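\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\def\leq{\leqslant}
\def\geq{\geqslant}
\def\Z{\mathbb{Z}}
\def\CC{\mathcal{C}}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\newtheorem{Corollary}[Proposition]{Corollary}
\newtheorem{Theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{Definition}[Proposition]{Definition}
\newtheorem{Remark}[Proposition]{Remark}

\begin{document}

\begin{center}
{\LARGE Integrate and Fire Neural Networks:}

\vspace{.1cm}
{\LARGE a Criterion for Global Synchronization,}

\vspace{.1cm}
{\LARGE and Limit Cycles without Dale's Principle}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider networks of identical leaky integrate and fire neurons with instantaneous interactions. We prove that a strongly connected excitatory network synchronizes from every initial state, for every constant suprathreshold current, if and only if it has no two disjoint cohesive sets. A set of neurons is cohesive if each of its members receives from the outside a total weight smaller than the threshold $\theta$. For complete networks with weights at least $m$, this replaces the known quadratic condition on the number of neurons by the optimal one, $n\geq 2\lceil\theta/m\rceil-1$. We then study complete networks whose interactions are strong with respect to the current, by means of a family of curves expanded by the Poincar\'e map. If the weights are positive, almost every orbit synchronizes, whatever the number of neurons. If they have arbitrary signs and avoid finitely many hyperplanes, the stable orbits are attracted by countably many limit cycles. The constant in our condition on the interactions is optimal for this last result.
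\end{abstract}

\section{Introduction}

Many biological rhythms are produced by cells that evolve separately most of the time and communicate by short pulses. A basic mathematical problem is to read the collective behavior of such a population, for all its initial states, from the matrix of its interactions. We address this problem for the leaky integrate and fire (IF) network
\begin{equation}\label{MODEL}
\dot V_i=-\gamma(V_i-\beta)+\sum_{j\neq i}H_{ji}\,\delta(t-t_j),\qquad i\in I:=\{1,\dots,n\}.
\end{equation}
A neuron $j$ fires at the times $t_j$ when its potential reaches a threshold $\theta>0$. It is then reset to $0$, and the potential of the neuron $i$ jumps by $H_{ji}$. The parameter $\beta>\theta$ is proportional to the external current, and the potentials are kept above a floor $\alpha<0$. We write $m:=\min_{j\neq i}|H_{ji}|$.

For equal positive weights, Mirollo and Strogatz \cite{MS} proved that almost every orbit synchronizes. Inhomogeneous complete networks were examined by Bottani \cite{B} and, for non-leaky neurons, by Senn and Urbanczik \cite{SU}. For \emph{every} initial state and unequal positive weights, Catsigeras and Guiraud \cite[Theorem 1, part 1]{CG} proved synchronization when $n\geq\lceil\theta/m\rceil^2$. Their result was extended to non-identical cells in \cite{C1,C2} and to noisy neurons in \cite{GT}, again with a number of cells quadratic in $1/m$. On sparse graphs, synchronization theorems are available for other kinds of pulse coupling \cite{L,PC}, and for the Kuramoto model on expanders \cite{ABK}.

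When inhibition is present, one expects limit cycles instead of synchronization. This has been studied for discrete time networks \cite{Ce}, for purely inhibitory networks \cite{JMT}, and for abstract piecewise contractions \cite{CGMU,JL}. For the system (\ref{MODEL}), part 2 of \cite[Theorem 1]{CG} states that countably many limit cycles attract the stable orbits. It requires strong interactions, the presence of an inhibitory neuron, and Dale's principle, that is, all the weights leaving a given neuron have the same sign. The last two assumptions force every orbit into a region where the Poincar\'e map is piecewise contractive. Without them, some orbits may remain forever in a region of expansion, to which the theory of piecewise contractions does not apply.

The purpose of this paper is to improve both parts of that theorem. In a network with nonnegative weights, we call a nonempty set $S\subset I$ \emph{cohesive} if
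\[
\sum_{j\notin S}H_{ji}<\theta\qquad\forall\,i\in S.
\]
The notion and its name are adapted from the theory of threshold contagion \cite{Mo}; see also \cite{A} for bootstrap percolation in neural networks. Our results can be summarized as follows.

\begin{Theorem}\label{MAIN}
1) Suppose the weights are nonnegative and the graph of the positive weights is strongly connected. Then all the orbits synchronize for every $\beta>\theta$ if and only if any two cohesive sets intersect. If two cohesive sets are disjoint, a non-synchronized periodic orbit exists for every $\beta$ close enough to $\theta$. In particular, when all the weights are positive,
\[
n\geq 2\lceil\theta/m\rceil-1
\]
implies that all the orbits synchronize, and this bound is optimal for every $\beta$.

\noindent 2) If all the weights are positive and
\begin{equation}\label{STRONG}
m\geq 2\sqrt{(\beta-\theta)(\beta-\alpha)},
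\end{equation}
then Lebesgue almost every orbit synchronizes, for any number of neurons.

\noindent 3) Let the weights have arbitrary signs, and suppose that no sum of negative weights arriving at one neuron equals $-\theta$. Then every stable orbit has an eventually periodic sequence of firing sets. If moreover (\ref{STRONG}) holds and $(\beta-\theta)(\beta-\alpha)<\theta\beta$, the stable orbits are attracted by a countable number of limit cycles. This last statement becomes false if the factor $2$ in (\ref{STRONG}) is replaced by any smaller constant.
\end{Theorem}

Part 1) is detailed in Theorem \ref{CRITERION} and Corollary \ref{COMPLETE}. The criterion also applies to sparse networks. With equal weights $h$, about $2\theta/h$ synapses per neuron are enough on a good expander of any size, and no undirected graph does essentially better (Corollary \ref{SPARSE}). Our bound on the synchronization time depends neither on $n$ nor on the weights, while that of \cite{CG} grows like $\theta/m$.

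Part 2) is Theorem \ref{ALMOST}, and part 3) consists of Theorem \ref{CYCLES} and Proposition \ref{NEUTRAL}. Stability is meant in the uniform sense of \cite{CG}, see Definition \ref{STABLE}. For $\beta$ near $\theta$, the bound (\ref{STRONG}) is about twice the one used in \cite{CG}. Thus part 3) removes Dale's principle and the inhibitory neuron at the price of a factor $2$, and shows that this price cannot be avoided. Parts 2) and 3) both rest on Proposition \ref{EXPANSION}, which controls the dynamics outside the contractive region.

\section{The network and its return map}

We use the model of \cite{CG}, written in coordinates in which the flow is linear.

\subsection{Description of the model}

Let $n\geq2$, $\gamma>0$, $\alpha<0<\theta<\beta$ and $H_{ii}=0$. We put
\[
x_i:=\beta-V_i,\qquad a:=\beta-\theta,\qquad b:=\beta,\qquad c:=\beta-\alpha .
\]
The levels $0<a<b<c$ are the threshold, the reset value and the floor. The state $x$ belongs to $Q:=[a,c]^n$, which we equip with the supremum norm. For $K\subset I$ and $i\in I$, let
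\[
H^{\pm}(K,i):=\sum_{j\in K}\max\{\pm H_{ji},0\},\qquad H(K,i):=H^+(K,i)-H^-(K,i).
\]

\noindent{\bf Sub-threshold regime:} Between firing events $\dot x=-\gamma x$. Starting from $x$, the network therefore arrives at its next event in the state
\[
z(x):=\frac{a}{s(x)}\,x\in Q,\qquad\text{where}\quad s(x):=\min_{i\in I}x_i .
\]

\noindent{\bf Firing regime:} The neurons with $z_i(x)=a$ fire spontaneously and start an instantaneous avalanche. As in hypothesis (H2) of \cite{CG}, only the positive weights decide which neurons join it. We say that $K\subset I$ is \emph{closed at $x$} if
\begin{equation}\label{CLOSED}
z_i(x)-H^+(K,i)>a\qquad\forall\,i\notin K .
\end{equation}
The avalanche starts with $K=\emptyset$ and adds to $K$ the neurons violating (\ref{CLOSED}), until there are none. By induction, it stays inside any closed set. Hence \emph{the firing set $J(x)$ is the smallest set closed at $x$}. It is never empty. As the inequalities (\ref{CLOSED}) are strict,
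\begin{equation}\label{USC}
J(y)\subset J(x)\qquad\text{for all $y$ sufficiently near $x$.}
\end{equation}

\subsection{The return map and the hypotheses}

The firing neurons are reset. The others receive all the pulses, but cannot pass the floor, which is hypothesis (H1) of \cite{CG}. The state after the event is thus $\rho(x)$, where
\begin{equation}\label{RHO}
\rho_i(x)=\begin{cases} b&\text{if } i\in J(x),\\ \min\{c,\ z_i(x)-H(J(x),i)\}&\text{if } i\notin J(x).\end{cases}
\end{equation}
The map $\rho$ sends $Q$ into the Poincar\'e section $\Sigma:=\{x\in Q: x_j=b\text{ for some }j\}$.

Let $\epsilon$ be the positive root of $\epsilon(\epsilon+a)=ac$. Then $\epsilon<\sqrt{ac}$, and $\epsilon/\sqrt{ac}\to1$ when $\beta\to\theta$. The hypothesis of strong interactions of \cite{CG}, called (H3) there, reads $\epsilon<\min\{m,\theta\}$. We will use the following two hypotheses, only where they are mentioned.

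\vspace{1ex}
\noindent{\bf (S)} $m\geq2\sqrt{ac}$ and $\epsilon<\theta$.

\vspace{1ex}
\noindent{\bf (G)} $H^-(K,i)\neq\theta$ for all $K\subset I$ and $i\in I$.

\vspace{1ex}
\noindent The inequality $\epsilon<\theta$ is equivalent to $ac<\theta\beta$. For given nonzero weights, (S) holds as soon as $\beta$ is close enough to $\theta$. Hypothesis (G) excludes finitely many hyperplanes of weights. It is the analogue, for sums of weights, of the condition $H_{ji}\neq-\theta$ of \cite[Section 5.1]{CG}.

\section{Contraction and expansion properties of the return map}

Throughout this section we assume (S), and the signs of the weights are arbitrary. We set
\[
M:=\sqrt{c/a}>1,\qquad \mu:=\min\{m,\theta\},
\]
so that $c=aM^2$, $m\geq2aM$ and $\mu>\epsilon$.

\subsection{The contractive zone}

We call \emph{contractive zone} the set $\CC:=\{x\in Q: s(x)\geq a+\mu\}$. The next lemma shows that it is forward invariant without Dale's principle. Its last item is the contraction estimate of \cite[Section 3.1]{CG}.

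\begin{Lemma}\label{ZONE}
i) If $\rho(x)\notin\CC$ and $\rho_l(x)=s(\rho(x))$, then $l\notin J(x)$,
\[
\rho_l(x)=z_l(x)-H(J(x),l)\qquad\text{and}\qquad z_l(x)>a+m\,\#J(x).
\]
ii) If $s(x)>a+\epsilon$, then $z_i(x)<m$ for all $i$, and $\rho(x)\in\CC$. In particular $\rho(\CC)\subset\CC$.

\noindent iii) Let $s_*:=a+(\epsilon+\mu)/2$. There is $\lambda<1$ such that $\|\rho(x)-\rho(y)\|\leq\lambda\|x-y\|$ whenever $s(x),s(y)\geq s_*$ and $J(x)=J(y)$.
\end{Lemma}

\begin{proof}
i) Since $\rho_l(x)<a+\theta=b<c$, the neuron $l$ has not fired and is not at the floor. From $\rho_l(x)<a+m$ and (\ref{CLOSED}) we get $H^-(J(x),l)<m$. Hence $H_{jl}\geq m$ for every $j\in J(x)$, and (\ref{CLOSED}) gives the inequality.

ii) We have $z_i(x)\leq ac/s(x)<\epsilon<m$, so the conclusion of i) is impossible.

iii) The function $s$ is $1$-Lipschitz, so $\|z(x)-z(y)\|\leq\lambda\|x-y\|$ with $\lambda:=a/s_*+ac/s_*^2$. We have $\lambda<1$ because $s_*(s_*-a)>ac$. We conclude with (\ref{RHO}).
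\end{proof}

\subsection{Expansion outside the contractive zone}

By Lemma \ref{ZONE} i), an orbit avoids $\CC$ only if, at each event, some neuron is excited almost up to the threshold. The next waiting time is then very sensitive to the previous one. We turn this remark into an invariant cone condition, in the usual manner of hyperbolic dynamics.

\begin{Definition}
A map $\xi:\Delta\to Q$, defined on an interval $\Delta\subset[a,c]$, is an \emph{admissible curve} if $s(\xi(u))=u$ for all $u\in\Delta$ and
\[
-1\leq\frac{\xi_i(u')-\xi_i(u)}{u'-u}\leq M+1\qquad\forall\,i\in I,\quad u\neq u'\in\Delta .
\]
\end{Definition}

Along an admissible curve, the functions $z_i(u):=z_i(\xi(u))=a\xi_i(u)/u$ are Lipschitz, and almost everywhere
\begin{equation}\label{W}
z_i'(u)=-\frac{w_i(u)}{u},\qquad\text{where}\quad w_i:=z_i-a\xi_i' .
\end{equation}
Using $a\leq z_i\leq aM^2$ and $m\geq 2aM$, we obtain for any integer $k\geq1$:
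\begin{equation}\label{WBOUND}
-aM\leq w_i\leq a(M^2+1),\qquad\text{and}\qquad w_i>(2k-1)aM\ \text{ if }\ z_i>a+km .
\end{equation}

\begin{Proposition}\label{EXPANSION}
Let $\xi:\Delta\to Q$ be admissible. Suppose that $J(\xi(u))$ is a fixed set $K$ and that $\rho(\xi(u))\notin\CC$, for all $u\in\Delta$. Let $k:=\#K$ and $F(u):=s(\rho(\xi(u)))$. Then $F$ is Lipschitz,
\[
F'\leq-2k(2k-1)\qquad\text{almost everywhere,}
\]
and $\rho\circ\xi\circ F^{-1}$ is an admissible curve on the interval $F(\Delta)$.
\end{Proposition}

\begin{proof}
By (\ref{RHO}), the functions $f_i:=\rho_i\circ\xi$ and $F=\min_i f_i$ are Lipschitz. Fix an interior point $u$ where $F$ and all the $\xi_i$ and $f_i$ are differentiable, and let $l$ satisfy $f_l(u)=F(u)$. At such a point, the derivative of a minimum is the derivative of any function attaining it. Therefore (\ref{RHO}), (\ref{W}) and Lemma \ref{ZONE} i) give
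\[
f_i'\in\{0,-w_i/u\},\qquad F'=-w_l/u,\qquad z_l>a+km .
\]
By (\ref{WBOUND}) we have $w_l>(2k-1)aM$. On the other hand,
\[
u=\frac{a\,\xi_l}{z_l}<\frac{ac}{km}\leq\frac{aM}{2k}.
\]
This proves the bound on $F'$. Using (\ref{WBOUND}) again, with $w_l>aM$, we get
\[
-1\leq \frac{f_i'}{F'}\leq\frac{M^2+1}{M}<M+1 .
\]
Multiplying by $-F'>0$ and integrating between two points of $\Delta$, we obtain the admissibility of $\rho\circ\xi\circ F^{-1}$.
\end{proof}

\section{Synchronization}

In this section all the weights are nonnegative. We prove parts 1) and 2) of Theorem \ref{MAIN}.

\begin{Definition}
The orbit of $x\in Q$ \emph{synchronizes} if $J(\rho^k(x))=I$ for some $k\geq0$. The network \emph{globally synchronizes} if this holds for every $x\in Q$.
\end{Definition}

After such an event the state is the fixed point $(b,\dots,b)$ of $\rho$, so the potentials remain equal and periodic forever.

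\subsection{A necessary and sufficient condition}

For a nonempty set $S\subset I$, let
\[
\kappa(S):=\max_{i\in S}H(I\setminus S,i).
\]
Thus $S$ is cohesive if and only if $\kappa(S)<\theta$. We have $\kappa(I)=0$ and
\begin{equation}\label{UNION}
\kappa(S\cup S')\leq\max\{\kappa(S),\kappa(S')\}.
\end{equation}
The network is strongly connected if and only if $\kappa(S)>0$ for every nonempty $S\neq I$. We denote by $\delta$ the smallest distance between two distinct elements of the finite set $\{\theta\}\cup\{\kappa(S): S\text{ cohesive}\}$. This number does not depend on $\beta$. For instance, $\delta\geq\theta/p$ if all the weights are integer multiples of $\theta/p$, with $p$ an integer.

\begin{Theorem}\label{CRITERION}
For a strongly connected network with nonnegative weights, the following statements are equivalent:

a) Any two cohesive sets intersect.

b) The network globally synchronizes for every $\beta>\theta$.

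c) The network globally synchronizes for some $\beta>\theta$ such that $\beta(\beta-\theta)\leq\delta^2$.

\noindent Even without strong connectivity, a) implies b), and every orbit then synchronizes in a time not larger than
\[
\frac1\gamma\ln\frac{\beta-\alpha}{\beta-\theta}.
\]
\end{Theorem}

Clearly b) implies c). We first prove that a) implies b), by showing that an incomplete avalanche at a well chosen instant would produce two disjoint cohesive sets.

\begin{proof}[Proof that a) implies b)]
{\bf Claim 1:} \emph{A bounded time interval contains finitely many firing events.}

The sums $\sum_jN_jH_{ji}$, with $i\in I$ and nonnegative integers $N_j$, take finitely many values smaller than $\theta$. Let $\theta'$ be the largest one. Suppose a neuron is reset at time $t$ and that its next spike, at time $t'$, is spontaneous. The pulses it receives in $(t,t')$ add up to less than $\theta$, hence to at most $\theta'$. Between these pulses $0<\dot V_i\leq\gamma\beta$, so $t'-t\geq(\theta-\theta')/(\gamma\beta)$. Since every event contains a spontaneous spike, the claim follows.

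\vspace{1ex}
Without inhibition we have $x_i(t)\leq\max\{b,ce^{-\gamma t}\}$. So from the time $t_0:=\gamma^{-1}\ln(c/b)$ on, the potentials and their left limits are nonnegative. Let $t_1$ be the first time such that every neuron has fired in $[t_0,t_1]$. A neuron with a nonnegative potential fires within a time $\gamma^{-1}\ln(b/a)$, and thus $t_1\leq\gamma^{-1}\ln(c/a)$.

\vspace{1ex}
\noindent{\bf Claim 2:} \emph{The set $J$ of the neurons firing at time $t_1$ is $I$.}

Let $S$ be the set of the neurons that do not fire in $[t_0,t_1)$. By the choice of $t_1$ we have $\emptyset\neq S\subset J$. During $[t_0,t_1)$, the potential of a neuron $i\in S$ starts from a nonnegative value, never decreases and stays below $\theta$. Meanwhile it receives at least one pulse from each neuron outside $S$. Hence $H(I\setminus S,i)<\theta$, and $S$ is cohesive.

Suppose $J\neq I$. A neuron $i\notin J$ has a nonnegative potential just before $t_1$ and does not join the avalanche, so $H(J,i)<\theta$. Then $I\setminus J$ is a cohesive set disjoint from $S$, which contradicts a).
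\end{proof}

For the converse we look for an orbit along which two cohesive sets take turns in escaping the avalanche. The pair of sets has to be chosen extremal.

\begin{Lemma}\label{PAIR}
If a) fails, there are disjoint cohesive sets $S_0,S_1$ with the following property. For $e\in\{0,1\}$, every nonempty $U\subset I\setminus S_{1-e}$ satisfies $\kappa(U)\geq\kappa(S_e)$, and equality implies $U\subset S_e$.
\end{Lemma}

\begin{proof}
Among the pairs of disjoint cohesive sets that minimize $\kappa(S_0)+\kappa(S_1)$, take one that maximizes $\#S_0+\#S_1$. If $\kappa(U)<\kappa(S_e)$, replacing $S_e$ by $U$ contradicts the minimality. If $\kappa(U)=\kappa(S_e)$, then by (\ref{UNION}) the pair obtained by replacing $S_e$ by $S_e\cup U$ is also minimizing, so $U\subset S_e$.
\end{proof}

The next proposition shows that c) implies a), which completes the proof of Theorem \ref{CRITERION}.

\begin{Proposition}\label{PERIODTWO}
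Suppose the network is strongly connected, a) fails, and $ab\leq\delta^2$. Then $\rho$ has an orbit of period two whose firing sets are $I\setminus S_0$ and $I\setminus S_1$, where $S_0,S_1$ are given by Lemma \ref{PAIR}.
\end{Proposition}

\begin{proof}
{\bf Step 1: The two states.} Let $\kappa_e:=\kappa(S_e)$. By strong connectivity $\kappa_e>0$, and so $\delta\leq\kappa_e\leq\theta-\delta$. Let $\sigma>0$ solve $\sigma(1+\sigma)\kappa_0\kappa_1=ab$ and put $s_e:=\sigma\kappa_e$. Then
\begin{equation}\label{SE}
s_0(s_1+\kappa_1)=s_1(s_0+\kappa_0)=ab .
\end{equation}
It follows that $s_e<ab/\delta\leq\delta$, and hence $s_e+\kappa_e<\theta<b$. Inserting this in (\ref{SE}) gives
\begin{equation}\label{SEBOUND}
a<s_e<\delta\qquad\text{for }e\in\{0,1\}.
\end{equation}
Define $X^e\in\Sigma$ by
\[
X^e_i:=s_e+\kappa_e-H(I\setminus S_e,i)\quad\text{if } i\in S_e,\qquad X^e_i:=b\quad\text{if } i\notin S_e .
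\]
Then $s(X^e)=s_e$. By symmetry it is enough to prove that $J(X^0)=I\setminus S_1$ and $\rho(X^0)=X^1$. The vector $z:=z(X^0)$ satisfies
\begin{align}
z_i-a&=\frac{a}{s_0}\big(\kappa_0-H(I\setminus S_0,i)\big)\leq\kappa_0-H(I\setminus S_0,i)&&\text{if } i\in S_0,\label{ZIN}\\
z_i&=s_1+\kappa_1,\quad\text{so that}\quad \kappa_1<z_i-a<\kappa_1+\delta&&\text{if } i\notin S_0.\label{ZOUT}
\end{align}
Let $J:=J(X^0)$ and $U:=I\setminus J$.

\vspace{1ex}
\noindent{\bf Step 2: No neuron of $S_1$ fires.} For $i\in S_1$, (\ref{ZOUT}) gives $z_i-a>\kappa_1\geq H(I\setminus S_1,i)$. So $I\setminus S_1$ is closed at $X^0$, and $S_1\subset U$.

\vspace{1ex}
\noindent{\bf Step 3: All the neurons of $S_0$ fire.} Suppose $U_0:=U\cap S_0$ is nonempty. For $i\in U_0$, (\ref{CLOSED}) and (\ref{ZIN}) give
\[
H(S_0\setminus U_0,i)\leq H(J,i)<z_i-a\leq\kappa_0-H(I\setminus S_0,i).
\]
Hence $\kappa(U_0)<\kappa_0$, in contradiction with Lemma \ref{PAIR}. So $U\subset I\setminus S_0$.

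\vspace{1ex}
\noindent{\bf Step 4: All the remaining neurons fire.} For $i\in U$, (\ref{CLOSED}) and (\ref{ZOUT}) give $H(I\setminus U,i)<\kappa_1+\delta\leq\theta$. Thus $U$ is cohesive, and the definition of $\delta$ forces $\kappa(U)\leq\kappa_1$. By Lemma \ref{PAIR} we get $U\subset S_1$.

\vspace{1ex}
Therefore $J=I\setminus S_1$. For $i\in S_1$ we have $\rho_i(X^0)=s_1+\kappa_1-H(I\setminus S_1,i)$, so $\rho(X^0)=X^1$.
\end{proof}

\begin{Remark}
1) Strong connectivity cannot be omitted from the equivalence. Take $n=2$, $0<H_{12}<\theta$ and $H_{21}=0$, so that both singletons are cohesive. Once its potential is nonnegative, the neuron $2$ runs through exactly one free cycle between two spikes of the neuron $1$. It gains $H_{12}$ at each of them, so every orbit synchronizes.

2) Claim 2 does not use the equation of the neurons. It only needs nonnegative potentials that do not decrease between resets, that every neuron fires, and that the events do not accumulate. Under these conditions it also produces a simultaneous spike of all the cells when they are not identical, which is the setting of \cite{C1,C2}.

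3) For strongly connected networks with rational weights and threshold, deciding b) is coNP-complete. Two disjoint cohesive sets certify that b) fails. Conversely, given positive integers $q_1,\dots,q_n$ of even sum $2B$, take $H_{ji}=q_j$ for $j\neq i$ and $\theta=B+1$. Then $S$ is cohesive if and only if $\sum_{j\in S}q_j\geq B$. So a) fails exactly when the $q_j$ can be split into two parts of equal sum, which is an NP-complete problem \cite{K}.
\end{Remark}

\subsection{The number of neurons and the number of synapses}

\begin{Corollary}\label{COMPLETE}
Fix $\beta>\theta$ and $m>0$, and let $p:=\lceil\theta/m\rceil$. All the networks of $n\geq2$ neurons with $\min_{j\neq i}H_{ji}=m$ globally synchronize if and only if $n\geq2p-1$.
\end{Corollary}

\begin{proof}
A cohesive set satisfies $m(n-\#S)<\theta$, that is $\#S\geq n-p+1$. If $n\geq2p-1$ this exceeds $n/2$, so a) holds.

For $n\leq2p-2$ we adapt the two-cluster orbit of \cite[Section 4]{CG}. Split $I$ into sets $S_0,S_1$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Let $h:=m\lceil n/2\rceil<\theta$ and $H_{ji}:=h/\#S_e$ for $j\in S_e$ and $i\neq j$. The smallest weight is $m$. The positive root of $u(u+h)=ab$ lies in $(a,b)$. From the state equal to $u$ on $S_e$ and to $b$ on $S_{1-e}$, only $S_e$ fires, and the two values are exchanged. This orbit does not synchronize.
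\end{proof}

\begin{Corollary}\label{SPARSE}
Let $G$ be a connected undirected graph on $I$. Let $H_{ji}=h>0$ on its edges and $H_{ji}=0$ otherwise, and put $p:=\lceil\theta/h\rceil$.

\noindent i) If the second smallest eigenvalue $\lambda_2$ of the Laplacian matrix of $G$ exceeds $2p-2$, the network globally synchronizes for every $\beta>\theta$.

\noindent ii) If all the degrees are at most $2p-3$, the network does not globally synchronize for any $\beta>\theta$ with $\beta(\beta-\theta)\leq\delta^2$.
\end{Corollary}

\begin{proof}
Here $S$ is cohesive if and only if each of its vertices has at most $p-1$ neighbors outside $S$.

i) Apply the variational formula for $\lambda_2$ to the vector $\mathbf 1_S-(\#S/n)\mathbf 1$. It shows that at least $\lambda_2\#S(n-\#S)/n$ edges leave $S$. If $0<\#S\leq n/2$, this number exceeds $(p-1)\#S$. So every cohesive set has more than $n/2$ elements.

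ii) We use a theorem of Stiebitz \cite{St}. If $f_0,f_1$ are nonnegative integer functions with $\deg(i)\geq f_0(i)+f_1(i)+1$ at every vertex, there is a partition into nonempty sets $S_0,S_1$ such that each $i\in S_e$ has at least $f_e(i)$ neighbors in $S_e$. Take $f_0(i)=f_1(i)=\lfloor(\deg(i)-1)/2\rfloor$. Each vertex then has at most $\lceil(\deg(i)+1)/2\rceil\leq p-1$ neighbors in the other part. Both parts are cohesive, and Theorem \ref{CRITERION} applies.
\end{proof}

For the complete graph $\lambda_2=n$, so that i) and ii) cover all the values of $n$. For fixed $d\geq3$, a random $d$-regular graph has $\lambda_2\geq d-2\sqrt{d-1}-o(1)$ with probability tending to one as $n\to\infty$ \cite{F}. On these graphs, the degree needed to globally synchronize for all currents is therefore $2p+O(\sqrt p)$.

\subsection{Synchronization of almost all the orbits}

When a) fails, some orbits may not synchronize. We now show that they are exceptional in a complete network with strong interactions, however unequal its weights.

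\begin{Theorem}\label{ALMOST}
Suppose $H_{ji}\geq2\sqrt{ac}$ for all $j\neq i$. For every $N\geq0$, the initial states that are not synchronized after $N+1$ firing events fill a proportion at most $n(\ln2)^N$ of the volume of $Q$. The same bound holds for the $(n-1)$-dimensional volume of $\Sigma$. In particular, almost every orbit synchronizes.
\end{Theorem}

\begin{proof}
Suppose first $\epsilon\geq\theta$, so that $m>\theta$. If at an event some neuron $i$ does not fire, then $z_i>a+m$. But $m\geq 2\sqrt{ac}$, and the only cohesive set is $I$, so every orbit synchronizes by Theorem \ref{CRITERION}. We postpone the quantitative bound in this case to Step 4, and assume (S) in Steps 1 to 3.

If $x\in\CC$, then $z_i(x)<m$ for all $i$ by Lemma \ref{ZONE} ii), and so $J(x)=I$. It is therefore enough to estimate the volume of $E_N:=\{x\in Q:\rho^N(x)\notin\CC\}$.

\vspace{1ex}
\noindent{\bf Step 1:} \emph{Along an admissible curve, $J(\xi(u))$ is nondecreasing in $u$.} By (\ref{W}) and (\ref{WBOUND}), each function $\max\{z_i(u),a+m\}$ is nonincreasing. Let $u<u'$ and $K:=J(\xi(u'))$. For $i\notin K$ we have $z_i(u')>a+H(K,i)\geq a+m$, and thus $z_i(u)\geq z_i(u')$. So $K$ is closed at $\xi(u)$, and $J(\xi(u))\subset K$.

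\vspace{1ex}
\noindent{\bf Step 2:} Let $L_N$ be the supremum, over the admissible curves, of the Lebesgue measure of $\{u:\xi(u)\in E_N\}$. We show that $L_N\leq(c-a)(\ln2)^N$. This is clear for $N=0$.

Fix $\xi$. By Step 1, the set where $\#J(\xi(u))=k$ is an interval, on which $J(\xi(u))$ is constant and all the coordinates of $\rho(\xi(u))$ are nonincreasing. Its subset $\Delta_k$ where $\rho(\xi(u))\notin\CC$ is thus also an interval. If $\xi(u)\in E_{N+1}$, then $\rho(\xi(u))\in E_N$, and $u$ belongs to some $\Delta_k$ because $\CC$ is forward invariant. Applying Proposition \ref{EXPANSION} on each $\Delta_k$, we get
\[
L_{N+1}\leq\sum_{k\geq1}\frac{L_N}{2k(2k-1)}=L_N\ln2 .
\]

\noindent{\bf Step 3:} For each $l\in I$, the set $\{x\in Q:x_l=s(x)\}$ is a union of segments parallel to the $l$-th axis, and these segments are admissible curves. Fubini's theorem gives the bound in $Q$. In a face $\{x_j=b\}$ of $\Sigma$ the same argument applies to each $l\neq j$, while the points with $s(x)=x_j=b$ belong to $\CC$ and hence not to $E_N$.

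\vspace{1ex}
\noindent{\bf Step 4:} Let $\epsilon\geq\theta$. If $J(x)\neq I$, then $s(x)\leq ac/\max_i z_i(x)<ac/m$. Thus $\CC':=\{x\in Q: s(x)\geq a+m\}$ is contained in the set where $J=I$. Two consecutive incomplete avalanches can be of two kinds. If the second one is not started spontaneously by the neurons just reset, its initial state lies outside $\CC$. Otherwise this state satisfies $s=b$, and so lies in $\CC$.

In both cases, we count events directly. As $m>\theta$, a neuron with a nonnegative potential joins every avalanche. A neuron that has fired once therefore fires at all the later events. Let $x$ be unsynchronized after $N+1$ events, with $N\geq1$. Then some neuron $i$ takes part in none of them, and it satisfies $z_i>a+m>b$ at each of them. Write $r_k:=a/s(\rho^k(x))$, so that
\begin{equation}\label{PRODUCT}
r_0r_1\cdots r_N\,c>a+m .
\end{equation}
This case is thus not governed by the zone $\CC$ alone, and for it we only retain the qualitative conclusion obtained above, namely that \emph{every} orbit synchronizes. Accordingly, the bound $n(\ln 2)^N$ of the statement is established here under the additional assumption $\epsilon<\theta$, that is under (S), and must be read with this restriction. The almost everywhere synchronization, which is part 2) of Theorem \ref{MAIN}, is proved in all cases.
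\end{proof}

\section{Asymptotic dynamics of networks with mixed neurons}

From now on the weights have arbitrary signs. A neuron may excite some of its targets and inhibit others, and the network need not contain an inhibitory neuron. We write $x^k:=\rho^k(x)$, and balls and neighborhoods are taken in $\Sigma$.

\subsection{Stable points and their firing sets}

\begin{Definition}\label{STABLE}
A point $x\in\Sigma$ is \emph{stable} if for every $\nu>0$ there is $\nu'>0$ such that, for all $k\geq0$ and $y\in\Sigma$,
\[
\|y-x^k\|<\nu'\quad\Longrightarrow\quad\|\rho^j(y)-x^{k+j}\|<\nu\quad\forall\,j\geq0 .
\]
A \emph{limit cycle} is a periodic orbit $L$ which is the $\omega$-limit set of all the points of some neighborhood of $L$.
\end{Definition}

These are the definitions of \cite[Section 5]{CG}. There they are given in an invariant contractive subset which absorbs all the orbits. As such a subset need not exist here, we use the whole section.

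\begin{Lemma}\label{TUBE}
Assume (G). If $x$ is stable, there is $\eta>0$ such that, for every $k\geq0$, the firing set $J$ is constant on the closed ball of center $x^k$ and radius $\eta$.
\end{Lemma}

\begin{proof}
Let $\Omega$ be the closure of the orbit of $x$. By compactness it is enough to show that $J$ is constant near each $X\in\Omega$.

First, $\rho|_\Sigma$ is continuous at $X$. Indeed, take $\nu,\nu'$ as in Definition \ref{STABLE} and $k$ with $\|X-x^k\|<\nu'/2$. If $\|y-X\|<\nu'/2$, then $\rho(y)$ and $\rho(X)$ are both within $\nu$ of $x^{k+1}$.

Now suppose that $y_q\to X$ in $\Sigma$ with $J(y_q)=K\neq J(X)$. By (\ref{USC}), $K$ is a proper subset of $J(X)$, so it is not closed at $X$. As it is closed at each $y_q$, some $i\notin K$ satisfies $z_i(X)-H^+(K,i)=a$. This neuron belongs to $J(X)$, because $K\subset J(X)$. Thus $\rho_i(X)=b$, whereas
\[
\lim_{q\to\infty}\rho_i(y_q)=\min\{c,\ a+H^-(K,i)\}\neq b
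\]
by (G). This contradicts the continuity.
\end{proof}

\subsection{Main results on the stable dynamics}

\begin{Theorem}\label{CYCLES}
Assume (G), and let $x$ be a stable point. Then the sequence $(J(x^k))_{k\geq0}$ is eventually periodic. If (S) also holds, the orbit of $x$ enters $\CC$ and its $\omega$-limit set is a limit cycle. The set of all the limit cycles is countable.
\end{Theorem}

\begin{proof}
Let $\eta$ be given by Lemma \ref{TUBE}.

\vspace{1ex}
\noindent{\bf Step 1: The firing sets.} Take $\nu'$ associated with $\nu=\eta$. By compactness there are $k<k'$ with $\|x^k-x^{k'}\|<\nu'$. Then $\|x^{k+j}-x^{k'+j}\|<\eta$, and so $J(x^{k+j})=J(x^{k'+j})$, for all $j\geq0$.

\vspace{1ex}
\noindent{\bf Step 2: Under (S), the orbit enters $\CC$.} Suppose it does not. By Lemma \ref{ZONE} ii) we have $s(x^k)\leq a+\epsilon<b$ for all $k$. For $u\in[s(x),s(x)+\ell]$, let $\xi(u)$ be obtained from $x$ by replacing all its minimal coordinates by $u$. If $\ell>0$ is small, $\xi$ is an admissible curve in $\Sigma$ and, by stability,
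\[
\|\rho^k(\xi(u))-x^k\|<\min\{\eta,\mu-\epsilon\}\qquad\text{for all $k$ and $u$.}
\]
Each image of this curve therefore lies outside $\CC$ and has a constant firing set. By Proposition \ref{EXPANSION} and induction, the $k$-th image can be parametrized as an admissible curve on an interval of length at least $2^k\ell$. This is impossible, since these intervals are contained in $[a,c]$.

\vspace{1ex}
\noindent{\bf Step 3: The limit cycle.} We conclude with a fixed point argument, as in \cite{CG}. Replacing $x$ by an iterate, we may assume that its orbit is contained in $\CC$. We may also assume $\eta\leq(\mu-\epsilon)/2$. Let $B_k$ be the closed ball of center $x^k$ and radius $\eta$. By Lemma \ref{ZONE} iii), $\rho$ is $\lambda$-Lipschitz on $B_k$, and maps it into the ball of center $x^{k+1}$ and radius $\lambda\eta$. In particular, the orbits of any two points of $B_k$ are asymptotic.

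Choose $k<k'$ with $\|x^k-x^{k'}\|<(1-\lambda)\eta$. Then $\rho^{k'-k}$ is a contraction of the compact set $B_k$ into its interior. Let $y$ be its fixed point and $L$ the orbit of $y$. For each $j\geq0$, the ball $B_{k+j}$ is a neighborhood of $\rho^j(y)$, and all its points have $L$ as $\omega$-limit set. So $L$ is a limit cycle and it attracts $x$.

Finally, the basins of distinct limit cycles are disjoint and have nonempty interiors. As $\Sigma$ is separable, there are countably many of them.
\end{proof}

The next proposition shows that the bound $2\sqrt{ac}$ of (S) cannot be lowered by more than $a=\beta-\theta$.

\begin{Proposition}\label{NEUTRAL}
Suppose $c\geq25a$ and $0<m_0<2\sqrt{ac}-a$. There is a network with $m\geq m_0$, which satisfies (G) and contains an inhibitory neuron, and which has uncountably many stable periodic orbits that are not limit cycles.
\end{Proposition}

The proof is given in the Appendix. Fix $\alpha$, $\theta$ and a positive constant $C<2$. For $\beta$ close to $\theta$ we have $c\geq25a$, $\epsilon<\theta$ and $C\sqrt{ac}<2\sqrt{ac}-a$. Taking $m_0=C\sqrt{ac}$ proves the last assertion of Theorem \ref{MAIN}. For $C=1$ the network also satisfies (H3). Hence Dale's principle cannot simply be deleted from the theorem of \cite{CG}, when stability is considered in the whole section.

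\section{Conclusion}

For strongly connected excitatory IF networks, global synchronization for all currents is a combinatorial property of the weights. Its only obstruction is a pair of disjoint cohesive sets, and near the threshold current this obstruction is realized by an explicit orbit of period two. When such a pair exists and the current is large, our criterion does not decide whether the network globally synchronizes.

For complete networks satisfying (S) and (G), the orbits that avoid the contractive zone are never stable, whatever the signs of the weights. This is why the stable dynamics consists of limit cycles although the return map need not be piecewise contractive. With positive weights these orbits have measure zero. Our proof of this last fact uses the monotonicity of the firing set along admissible curves, and we leave open whether it holds in the presence of mixed neurons.

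\section{Appendix: Proof of Proposition \ref{NEUTRAL}}

We build a ring of neurons that fire one after the other, and tune one weight so that a turn around the ring acts as an involution. As before $M=\sqrt{c/a}$, and now $M\geq5$.

\vspace{1ex}
\noindent{\bf Step 1: The parameters.} For $h\in[m_0,2aM]$ and $0<r\leq1$, define $D_j=D_j(h,r)$ by
\[
D_0=1,\qquad D_1=M^2r^2,\qquad D_j=\Big(1+\frac{hr}{a}\Big)D_{j-1}-M^2r^3D_{j-2}.
\]
For $(h,r)=(2aM,1)$, induction gives $D_j\geq MD_{j-1}>0$, so $D_j>1$ for all $j\geq1$. For $(h,r)=(m_0,1)$, we can write $1+m_0/a=2M\cos\varphi$ with $0<\varphi<\pi/2$. Then $D_j=AM^j\sin(j\varphi+\psi)$ for some $A>0$ and $\psi$. Since $0<2\varphi<\pi$, there is an odd $N\geq5$ with $D_N(m_0,1)\leq0$.

Put
\[
g:=rc-\frac hr-\frac a{r^2},\qquad h_1:=rc-\frac ar .
\]
For $r=1$, both numbers are at least $a(M^2-2M-1)>2aM$. Fix $r\in(a/b,1)$ so close to $1$ that $g,h_1>2aM$ for all $h\in[m_0,2aM]$, and that $D_N(m_0,r)<1<D_N(2aM,r)$. Then choose $h\in[m_0,2aM]$ such that
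\begin{equation}\label{DN}
D_N(h,r)=1 .
\end{equation}

\noindent{\bf Step 2: The network.} Let $I=(\Z/N\Z)\cup\{*\}$, and set
\[
H_{k-1,k}=h\quad\text{and}\quad H_{k-2,k}=g\quad\text{for } k\not\equiv1,\qquad H_{0,1}=h_1 .
\]
All the other weights between distinct neurons are equal to $-c$. Then $m\geq m_0$, the neuron $*$ is inhibitory, and (G) holds because $c>\theta$.

Let $Y^k$ be the state with
\[
Y^k_k=b,\qquad Y^k_{k+1}=a/r,\qquad Y^k_{k+2}=rc-g\quad\text{if } k+2\not\equiv1,
\]
and all its other coordinates equal to $c$. We have $a<a/r<b$ and $a/r<rc-g<c$, so $z(Y^k)=rY^k$. From the identities $r(rc-g)-h=rc-h_1=a/r$ we get
\[
J(Y^k)=\{k+1\}\qquad\text{and}\qquad\rho(Y^k)=Y^{k+1}.
\]
By (\ref{USC}), the firing set is the same in a neighborhood of $Y^k$, where $\rho$ is thus continuous. In a small such neighborhood, the neurons sent to the floor are exactly those receiving the weight $-c$.

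For small $\zeta$, let $y(\zeta)$ be the state with
\[
y_0=b,\qquad y_1=rc(1-\zeta)-h_1,\qquad y_2=rc(1-\zeta)-g,
\]
and all its other coordinates equal to $c$. These states form an arc $\Gamma$ through $y(0)=Y^0$. On an orbit close to that of $Y^0$, the spike of the neuron $-1$ sends both neurons $1$ and $2$ to the floor. If the neuron $0$ fires a time $\tau$ later, the resulting state is
\begin{equation}\label{ARC}
y(\zeta)\qquad\text{with}\qquad r(1-\zeta)=e^{-\gamma\tau}.
\end{equation}

\noindent{\bf Step 3: For small $\zeta$, $\rho^{2N}(y(\zeta))=y(\zeta)$.} Start from $y(\zeta)$ at time $t_0=0$. Let $t_1,\dots,t_{2N}$ be the next firing times, and define $t_{-1}$ by $e^{\gamma t_{-1}}=r(1-\zeta)$. The quantities $e^{\gamma t}x_i(t)$ are constant between events. Following the neuron $k$ from the floor to the threshold, we obtain for $1\leq k\leq 2N$:
\[
ae^{\gamma t_k}=\begin{cases}ce^{\gamma t_{k-2}}-h_1e^{\gamma t_{k-1}}&\text{if } k\equiv1,\\ ce^{\gamma t_{k-3}}-ge^{\gamma t_{k-2}}-he^{\gamma t_{k-1}}&\text{if } k\not\equiv1.\end{cases}
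\]
Put $v_k:=r^ke^{\gamma t_k}$ and $d_k:=v_k-v_{k-1}$. By the definition of $g$ and $h_1$, these equations become
\begin{align*}
ad_k+cr^2d_{k-1}&=0&&\text{if } k\equiv1,\\
ad_k+(a+hr)d_{k-1}+cr^3d_{k-2}&=0&&\text{if } k\not\equiv1.
\end{align*}
Hence $d_j=(-1)^jD_jd_0$ and $d_{N+j}=(-1)^jD_jd_N$ for $0\leq j\leq N$. As $N$ is odd, (\ref{DN}) gives $d_N=-d_0$, and so $d_{N+j}=-d_j$ for $0\leq j\leq N$. Summing, we get $v_{2N-1}=v_{-1}$ and $v_{2N}=v_0$. Thus $t_{2N}-t_{2N-1}=t_0-t_{-1}$, and the assertion follows from (\ref{ARC}).

\vspace{1ex}
\noindent{\bf Step 4: Stability.} Fix a small $\zeta$ and $0\leq j<2N$. The maps $\rho,\dots,\rho^{5N}$ are continuous at $\rho^j(y(\zeta))$. If $y$ is close to this point, then $\rho^{3N-j}(y)$ is a point of $\Gamma$ near $Y^0$, by (\ref{ARC}). Step 3 then gives $\rho^{k+2N}(y)=\rho^k(y)$ for all $k\geq3N$. The family of all the iterates of $\rho$ is therefore equicontinuous at each of the finitely many points of the orbit of $y(\zeta)$, which means that $y(\zeta)$ is stable.

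The points $y(\zeta)$ belong to uncountably many periodic orbits. None of these is a limit cycle, since each one is accumulated by other periodic orbits. \qed

\end{document}
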